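\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}

\title{Hidden Confounding in Stable Graphical Models:\\ The Threshold One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\alpha$-stable graphical ($\alpha$-SG) model is a linear Bayesian network driven by independent stable noise, and it can be learned with the \emph{minimum dispersion criterion} (MDC). In this paper, we ask how far the independence assumption can be relaxed. We add an arbitrary hidden $\alpha$-stable vector, independent of the original noise, and let $\theta$ be the largest share of a node's noise dispersion that is hidden. For every $\alpha<2$, the graph and its weights are identifiable among models with $\theta<1/2$. At $\theta=1/2$, one distribution on $d$ variables has $d+1$ different graphs. The behavior of MDC jumps at $\alpha=1$. If $\alpha>1$, an arbitrarily small $\theta$ can turn the empty graph into a complete one. If $\alpha\le1$ and $\theta<2/5$, the global optimum of the population criterion is \emph{exactly} the true weight matrix, whatever the numbers of observed and hidden variables. For $\alpha\le1$, the constant $2/5$ improves to the optimal $1/2$ if the hidden variables act with consistent signs, or if $\alpha\le1/3$. Finally, we give {\tt RootSearch}, which uses $O(d^3)$ MDC family scores and reaches the threshold $1/2$ for all $\alpha\le1$ and all signs, provided that no causal paths cancel exactly.
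\end{abstract}

\section{Introduction}

Linear Bayesian networks with non-Gaussian noise can be identified from observational data \citep{Shimizu06}. \citet{MK} developed such networks for stable noise, under the name of $\alpha$-SG models. They proposed to learn them with MDC, which minimizes the product of the dispersions of the regression residuals. A dispersion contrast had been used earlier to separate independent stable sources \citep{Sahmoudi}. These methods assume that the noise variables are independent. The assumption is doubtful in gene expression data, the application that motivated $\alpha$-SG models, where unmeasured factors act on many genes at once \citep{Leek}.

Hidden variables have been studied extensively in linear models. With finitely many non-Gaussian sources and a faithfulness assumption, the causal ordering is identifiable. The weights generally are not, because a hidden source can trade places with the noise of an observed node \citep{Hoyer,Saleh}. Heavy tails can also reveal an ordering in the presence of hidden variables \citep{Gnecco}. Methods that recover the graph rely on further structure, such as the absence of confounding between parent and child \citep{WangDrton}, a sparse plus low-rank precision matrix \citep{Yu}, or heteroscedasticity \citep{Zou}.

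In this paper, we restrict only the \emph{size} of the confounding. The hidden variables are $\alpha$-stable, but there may be any number of them, even a continuum, and each may act on every node. We show that a hidden share of one half is the exact limit of identifiability. Our main result is that for $\alpha\le1$, MDC tolerates most of this range without modification and without asymptotic bias, although it fits a model with no hidden variables. The tolerated share is at least $2/5$ in every dimension. It is exactly $1/2$ for $\alpha\le1/3$ and for sign-consistent confounding. For $\alpha>1$ it is zero.

It is known that minimum dispersion problems with $\alpha\le1$ have solutions at corners of the objective \citep{Cline}. This effect protects a single regression when the causal ordering is given. The difficulty is to exclude all other orderings at once, with a constant independent of the dimension. We do so through inequalities for determinants. The sign-consistent case reduces to an inequality of \citet{Schinzel}, and the other cases need new ones.

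Section~\ref{background} fixes notation. Section~\ref{models} defines confounded $\alpha$-SG models and proves identifiability. Section~\ref{learning} proves the determinant inequalities and the main result, and Section~\ref{algo} describes {\tt RootSearch}. Section~\ref{examples} gives the examples that limit any improvement, including a lower bound on the sample size.

\section{Methods}

We first recall the facts that we need, and then turn to identifiability and learning.

\subsection{Background}\label{background}

A symmetric $\alpha$-stable variable $Y$ has characteristic function $\exp(-\gamma(Y)|t|^\alpha)$, and $\gamma(Y)$ is its \emph{dispersion}. The following facts can be found in \citet[Chapters 1 and 2]{ST}.

\begin{property}\label{stable}
Let $0<\alpha\le2$. Dispersions of independent variables add. A symmetric $\alpha$-stable vector $U$ satisfies $\gamma(b^TU)=\int|b^Ts|^\alpha\Lambda(ds)$ for a finite symmetric spectral measure $\Lambda$ on the unit sphere, which is unique if $\alpha<2$. A symmetric $\alpha$-stable variable $Y$ has the law of $\gamma(Y)^{1/\alpha}RG$, where $G$ is standard normal, and $R>0$ is independent of $G$ with a law depending only on $\alpha$.
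\end{property}

We write $e_j$ for the coordinate vectors and $\|b\|_p=(\sum_j|b_j|^p)^{1/p}$. For a real square matrix $B$ with rows $b_i$, Hadamard's inequality is $|\det B|\le\prod_i\|b_i\|_2$, and the same holds for columns. The inequality of \citet{Schinzel} is
\begin{equation}\label{schinzel}
|\det B|\le\prod_i\max\Bigl(\sum_j b_{ij}^+,\ \sum_j b_{ij}^-\Bigr),
\end{equation}
where $x^+$ and $x^-$ are the positive and negative parts of $x$.

A $d\times d$ weight matrix $W$ has an edge $k\to j$ when $w_{jk}\ne0$. We call $W$ \emph{acyclic} if these edges form a directed acyclic graph. An $\alpha$-SG model is a vector $X=WX+Z$ with $W$ acyclic and independent stable $Z_j$.

\begin{definition}\label{mdc}
The \emph{population criterion} of an acyclic candidate $W'$ is
\[
D(W')=\sum_{j=1}^d\log\gamma\Bigl(X_j-\sum_kw'_{jk}X_k\Bigr).
\]
Given $N$ independent samples and a fixed $p\in(0,\alpha)$, let $\widehat D$ be the same sum with each dispersion estimated through the identity $\mathbb{E}|Y|^p=C(p,\alpha)\gamma(Y)^{p/\alpha}$. MDC \citep{MK} maximizes $-\frac N\alpha\widehat D(W')-\frac{\log N}{2}\cdot\#\{\text{edges of }W'\}$.
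\end{definition}

A matrix is \emph{monomial} if it has exactly one nonzero entry in each row and column. We will use an observation of \citet{Shimizu06}.

\begin{lem}\label{monomial}
If $W,W'$ are acyclic and $I-W'=Q(I-W)$ with $Q$ monomial, then $W'=W$.
\end{lem}
\begin{proof}
Row $j$ of $I-W'$ is a multiple of row $\pi(j)$ of $I-W$, for a permutation $\pi$. Its $j$th entry is $1$, so either $j=\pi(j)$ or $j$ is a parent of $\pi(j)$ in $W$. A nontrivial cycle of $\pi$ would be a directed cycle. Hence $\pi$ is the identity and every multiple is $1$.
\end{proof}

\subsection{Confounded $\alpha$-Stable Graphical Models}\label{models}

\begin{definition}\label{model}
A \emph{confounded $\alpha$-SG model} is a vector
\[
X=WX+Z+U,
\]
where $W$ is acyclic, the $Z_j$ are independent symmetric $\alpha$-stable variables with $\gamma(Z_j)>0$, and $U$ is any symmetric $\alpha$-stable vector independent of $Z$. Its \emph{hidden share} is
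\[
\theta=\max_j\theta_j,\qquad \theta_j=\frac{\gamma(U_j)}{\gamma_j},\qquad \gamma_j=\gamma(Z_j)+\gamma(U_j).
\]
The confounding is \emph{sign-consistent} if the spectral measure of $U$ is carried by one closed orthant and its negative.
\end{definition}

A single hidden variable with arbitrary loadings is sign-consistent. So is any number of independent hidden variables with nonnegative loadings. Skewed models reduce to Definition~\ref{model} by the symmetrization used in \citet{MK}, since the difference of two samples has the same $W$ and the same shares.

\begin{thm}\label{ident}
Let $0<\alpha<2$. If two confounded $\alpha$-SG models with hidden shares below $1/2$ have the same distribution, then they have the same weight matrix.
\end{thm}
\begin{proof}
The part of the spectral measure of $X$ on a given line through the origin contributes $|b^Ta|^\alpha$ to $\gamma(b^TX)$, for a vector $a$ on that line. If $a\neq0$, call it an \emph{atom}. By Property~\ref{stable}, the law of $X$ determines its atoms up to sign.

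In each model, move into $Z_j$ the component of $U$ whose spectral measure lies on the $j$th axis. This raises no share. With $A=(I-W)^{-1}$, the vectors $a_j=\gamma(Z_j)^{1/\alpha}Ae_j$ are now atoms of $X$, and every other atom of $X$ is an atom of $AU$. Define $a'_k$ in the same way for the second model, and write $a'_k=\sum_jM_{jk}a_j$.

Let $K$ index the $a'_k$ that are not of the form $\pm a_j$, and let $J$ index the $a_j$ that are not of the form $\pm a'_k$. Then $|J|=|K|$ and $|\det M|=|\det M_{JK}|$. The vectors $A^{-1}a'_k$ for $k\in K$ are atoms of $U$ on distinct lines, so
\[
\gamma(Z_j)\sum_{k\in K}|M_{jk}|^\alpha\le\gamma(U_j)<\gamma(Z_j)\qquad\text{for all }j.
\]
Each row of $M_{JK}$ therefore has Euclidean length below $1$. If $K\ne\emptyset$, Hadamard's inequality gives $|\det M|<1$. Exchanging the two models gives $|\det M^{-1}|<1$, a contradiction. Thus $K=\emptyset$, the matrix $M$ is monomial, and Lemma~\ref{monomial} applies.
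\end{proof}

\subsection{Learning Confounded $\alpha$-SG Models}\label{learning}

Theorem~\ref{ident} uses the whole spectral measure, while MDC sees only $d$ dispersions for each candidate. We now show that these can suffice. Throughout this section and the next, $0<\alpha\le1$.

\begin{definition}\label{gauge}
For $0\le\theta\le1/2$, a \emph{$\theta$-gauge} of exponent $\alpha$ is a function on $\R^d$ of the form
\[
\nu(b)=\sum_j(1-\theta_j)|b_j|^\alpha+\int\Bigl|\sum_jb_ju_j\Bigr|^\alpha d\mu,
\qquad \theta_j=\int|u_j|^\alpha d\mu\le\theta,
\]
where the $u_j$ are real functions on a measure space with measure $\mu$.
\end{definition}

The restriction of a $\theta$-gauge to a subset of the coordinates is again a $\theta$-gauge. We also have $\nu(tb)=|t|^\alpha\nu(b)$ and $\nu(e_j)=1$. Applying $|x+y|^\alpha\le|x|^\alpha+|y|^\alpha$ to the sum and the integral gives the following.

\begin{property}\label{basic}
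Every $\theta$-gauge satisfies:
\begin{enumerate}
\item[(a)] $(1-\theta)\|b\|_\alpha^\alpha\le\nu(b)\le\|b\|_\alpha^\alpha$.
\item[(b)] $\nu(b)\ge\nu(b-b_je_j)+(1-2\theta)|b_j|^\alpha$. In particular, deleting entries never increases $\nu$, and $\nu(b)\ge\max_j|b_j|^\alpha$.
\item[(c)] If $b_j+b'_j=0$, then $\nu(b+b')\le\nu(b)+\nu(b')-2(1-\theta)|b_j|^\alpha$.
\end{enumerate}
\end{property}

For an invertible matrix $B$ with rows $b_i$, define
\[
\Delta_\nu(B)=\log\frac{\prod_i\nu(b_i)}{|\det B|^\alpha},\qquad
\Delta_0(B)=\log\frac{\prod_i\|b_i\|_\alpha^\alpha}{|\det B|^\alpha}.
\]
We have $\|b\|_2\le\|b\|_\alpha$, with equality only if $b$ has at most one nonzero entry. By Hadamard's inequality, $\Delta_0(B)\ge0$, with equality only for monomial $B$.

To connect these quantities with MDC, put $\Gamma=\mathrm{diag}(\gamma_j^{1/\alpha})$ and $\varepsilon=\Gamma^{-1}(Z+U)$. Then $\nu(b)=\gamma(b^T\varepsilon)$ is a $\theta$-gauge. The residuals of a candidate $W'$ are the entries of $B\varepsilon$, where
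\begin{equation}\label{B}
B=B(W')=(I-W')(I-W)^{-1}\Gamma .
\end{equation}
Acyclicity gives $|\det B|^\alpha=\prod_j\gamma_j$, and hence
\begin{equation}\label{gap}
D(W')-D(W)=\Delta_\nu(B).
\end{equation}
In the same way, $\Delta_0(B)$ is the value that this gap would have if the noise variables were independent with dispersions $\gamma_j$. Our aim is therefore the \emph{determinant inequality}
\begin{equation}\label{DI}
|\det B|^\alpha\le\prod_{i=1}^d\nu(b_i).
\end{equation}
If it holds at one level of confounding, it holds with a margin at every lower level.

\begin{lem}\label{interp}
Let $\nu$ be a $\theta$-gauge and $0<\theta<\theta^*\le1/2$. Let $\nu^*$ be the $\theta^*$-gauge obtained by multiplying $\mu$ and all $\theta_j$ by $\theta^*/\theta$. If an invertible $B$ satisfies \eqref{DI} for $\nu^*$, then $\Delta_\nu(B)\ge(1-\theta/\theta^*)\Delta_0(B)$.
\end{lem}
\begin{proof}
With $\tau=\theta/\theta^*$ we have $\nu(b)=\tau\nu^*(b)+(1-\tau)\|b\|_\alpha^\alpha$. Concavity of the logarithm gives $\Delta_\nu\ge\tau\Delta_{\nu^*}+(1-\tau)\Delta_0$.
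\end{proof}

For $\theta=0$ the conclusion is trivial. In proving \eqref{DI}, we may assume that $B$ is invertible and scale its rows so that $\nu(b_i)=1$. The case $d=1$ is an equality, and the induction step is Gaussian elimination.

\begin{lem}\label{elim}
Let $\nu$ be a $\theta$-gauge and let $B$ be invertible with all $\nu(b_i)=1$. Fix a column $j$, put $q_i=|b_{ij}|^\alpha\in[0,1]$, and number the rows so that $q_1$ is largest. Let $B'$ have rows $b_i-(b_{ij}/b_{1j})b_1$ for $i\ge2$, with column $j$ removed. If $B'$ satisfies \eqref{DI} for the restricted gauge, then
\[
|\det B|^\alpha\le q_1\prod_{i\ge2}\Bigl(1+\frac{q_i}{q_1}-2(1-\theta)q_i\Bigr).
\]
\end{lem}
\begin{proof}
We have $|\det B|^\alpha=q_1|\det B'|^\alpha$. By Property~\ref{basic}(c), each factor in the product bounds the gauge of the corresponding row of $B'$.
\end{proof}

At $\theta=1/2$, eliminating a column with two nonzero entries loses nothing. We recall a similar step from the work of \citet{Dobrowolski} on a complex analogue of \eqref{schinzel}.

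\begin{lem}\label{two}
Inequality \eqref{DI} holds for every $\frac12$-gauge if each row of $B$ has at most two nonzero entries.
\end{lem}
\begin{proof}
Some column has at most two nonzero entries. After eliminating it, each row of $B'$ again has at most two. By induction and Lemma~\ref{elim}, $|\det B|^\alpha\le q_1+q_2-q_1q_2\le1$.
\end{proof}

For a general matrix, elimination can be costly when a column is spread over many rows. But if all columns are spread, Hadamard's inequality already suffices.

\begin{lem}\label{twofifths}
Inequality \eqref{DI} holds for every $\frac25$-gauge and every $B$.
\end{lem}
\begin{proof}
Take a counterexample of least dimension, with $\nu(b_i)=1$ and $|\det B|>1$. Let $q^{(j)}$ be the vector $(|b_{ij}|^\alpha)_i$. Hadamard's inequality for columns gives
\[
1<|\det B|^\alpha\le\prod_j\|q^{(j)}\|_{2/\alpha}\le\prod_j\|q^{(j)}\|_2 .
\]
By the inequality of arithmetic and geometric means and Property~\ref{basic}(a),
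\[
\sum_j\|q^{(j)}\|_2>d=\sum_i\nu(b_i)\ge\frac35\sum_j\|q^{(j)}\|_1 .
\]
So some column $q$ has $\|q\|_2>\frac35\|q\|_1$. Let $q_1$ be its largest entry, and put $y_i=q_i/q_1\in[0,1]$ and $Y=\sum_{i\ge2}y_i$. Then
\begin{equation}\label{spread}
25\Bigl(1+\sum_{i\ge2}y_i^2\Bigr)>9(1+Y)^2 .
\end{equation}

We claim that $Y<3/2$. Since $\sum_{i\ge2} y_i^2\le Y$, inequality \eqref{spread} gives $Y<16/9$. If $Y=1+z$ with $0<z<1$, convexity gives $\sum_{i\ge2} y_i^2\le1+z^2$. Then \eqref{spread} implies $(2z-1)(4z-7)>0$, so $z<1/2$. This proves the claim.

Now put $t=\frac65q_1$. By minimality Lemma~\ref{elim} applies, and it gives
\[
|\det B|^\alpha\le q_1\prod_{i\ge2}\bigl(1+y_i(1-t)\bigr).
\]
If $t\ge1$, every factor lies in $[0,1]$ and the right side is at most $1$. If $t<1$, the right side is at most
\[
\tfrac56\,t\,e^{\frac32(1-t)}\le\tfrac56\cdot\tfrac23\,e^{1/2}<1 .
\]
Both cases contradict $|\det B|>1$.
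\end{proof}

The next two lemmas reach $1/2$.

\begin{lem}\label{signs}
Inequality \eqref{DI} holds for every $B$ and every $\frac12$-gauge in which each $u_j$ has constant sign.
\end{lem}
\begin{proof}
Changing the signs of columns, we may assume that all $u_j\ge0$. For a row $b$ with $P=\sum_jb_j^+>0$, put $\pi_j=b_j^+/P$. By Property~\ref{basic}(b), the bound $\pi_j^\alpha\ge\pi_j$ and concavity of $x^\alpha$,
\[
\nu(b)\ge P^\alpha\nu(\pi)\ge P^\alpha\Bigl(\sum_j(1-\theta_j)\pi_j+\int\sum_j\pi_ju_j^\alpha\,d\mu\Bigr)=P^\alpha .
\]
The same bound holds for $\sum_jb_j^-$, and \eqref{schinzel} completes the proof.
\end{proof}

\begin{lem}\label{third}
If $\alpha\le1/3$, inequality \eqref{DI} holds for every $\frac12$-gauge and every $B$.
\end{lem}

The proof, given in Appendix~A, passes to a gauge of exponent $1$ and writes each row as a convex combination of rows with two entries. We can now state the main result.

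\begin{thm}\label{main}
Consider a confounded $\alpha$-SG model with $0<\alpha\le1$. Let $\theta^*=1/2$ if $\alpha\le1/3$ or the confounding is sign-consistent, and let $\theta^*=2/5$ otherwise. If $\theta<\theta^*$, then every acyclic $W'$ satisfies
\begin{equation}\label{margin}
D(W')-D(W)\ge\Bigl(1-\frac{\theta}{\theta^*}\Bigr)\Delta_0\bigl(B(W')\bigr).
\end{equation}
In particular, $W$ is the unique minimizer of $D$. Moreover, any global maximizers $\widehat W_N$ of the MDC score converge to $W$ almost surely as $N\to\infty$.
\end{thm}
\begin{proof}
Inequality \eqref{margin} follows from \eqref{gap} and Lemmas~\ref{interp}, \ref{twofifths}, \ref{signs} and \ref{third}. In the sign-consistent case, we first fold the spectral measure onto one orthant, so that each $u_j$ has constant sign. If $\Delta_0(B(W'))=0$, then $B(W')$ is monomial, and $W'=W$ by \eqref{B} and Lemma~\ref{monomial}.

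For $b$ on the unit sphere, $|b^TX|^p$ is continuous in $b$ and dominated by the integrable variable $\|X\|_2^p$. Its mean is bounded away from zero. The uniform law of large numbers and homogeneity give $\sup_{W'}|\widehat D(W')-D(W')|\to0$ almost surely. The penalty is $o(N)$, so $D(\widehat W_N)\to D(W)$. By \eqref{margin}, $\Delta_0(B(\widehat W_N))\to0$.

Rescale the rows of $I-\widehat W_N$ so that the corresponding rows of $B$ have Euclidean length $1$. Since $\Delta_0\to0$, the rescaled $|\det B|$ tends to $1$. Any subsequence has a further subsequence along which the rescaled matrices $I-\widehat W_N$ are triangular in one fixed ordering and converge. The limit is invertible, so its diagonal has no zeros. Dividing each row by its diagonal entry, we see that $\widehat W_N$ converges along this subsequence to an acyclic matrix with $\Delta_0=0$. That matrix is $W$.
\end{proof}

Thus every wrong candidate keeps a fixed fraction of the disadvantage that it would have without confounding. The fraction does not depend on the dimension, the graph or the weights, and no faithfulness assumption is needed.

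\subsection{The {\tt RootSearch} Algorithm}\label{algo}

Theorem~\ref{main} concerns the global optimum, which a local search need not find. We now give a direct method that reaches $1/2$ for all $\alpha\le1$ and arbitrary signs. It selects one root at a time by pairwise comparisons, a scheme due to \citet{Shimizu11} and \citet{HS} for independent noise. Our contribution is the guarantee under confounding.

Let $\gamma(j\mid S)$ be the infimum of the residual dispersion over all linear regressions of $X_j$ on $\{X_k:k\in S\}$. This is the quantity behind an MDC family score. For distinct $i,j\notin S$, define
\[
m_S(i,j)=\log\frac{\gamma(j\mid S)\,\gamma(i\mid S\cup\{j\})}{\gamma(i\mid S)\,\gamma(j\mid S\cup\{i\})}=-m_S(j,i).
\]
It is the gain in the criterion from placing $i$ before $j$, directly after $S$.

\begin{algorithm}[htb]
\caption{{\tt RootSearch}}
\begin{algorithmic}
\STATE {\bfseries Input:} Dispersions $\gamma(b^TX)$, exact or estimated
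\STATE {\bfseries Output:} An ordering and a weight matrix
\STATE $S\leftarrow\emptyset$
\WHILE{$|S|<d$}
\STATE Choose $i\notin S$ maximizing $\min\{m_S(i,j):j\notin S,\ j\ne i\}$, or the last remaining node
\STATE Set row $i$ of the weights by minimum dispersion regression of $X_i$ on $S$
\STATE Append $i$ to the ordering and add it to $S$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Write $X=V\varepsilon$ with $V=(I-W)^{-1}\Gamma$, and let
\[
\kappa=\min\Bigl\{\frac{|V_{jk}|^\alpha}{\sum_l|V_{jl}|^\alpha}\ :\ k=j\text{ or $k$ is an ancestor of $j$}\Bigr\}.
\]
The condition $\kappa>0$ says that the paths from an ancestor to a descendant never cancel exactly. On any graph, it holds for almost all weights. For the finite-sample bound we use the estimate $\widehat\gamma(Y)=(\text{sample median of }|Y|/c_\alpha)^\alpha$, where $c_\alpha$ is the median of $|Y|$ at unit dispersion.

\begin{thm}\label{root}
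Consider a confounded $\alpha$-SG model with $0<\alpha\le1$, $\theta<1/2$ and $\kappa>0$. With exact dispersions, {\tt RootSearch} returns $W$ using $O(d^3)$ family scores. With median estimates, it returns an ordering compatible with $W$ with probability at least $1-\delta$, provided that
\[
N\ge C_\alpha\,\frac{d+\log(1/\delta)}{(1-2\theta)^2\kappa^2},
\]
where $C_\alpha$ depends only on $\alpha$.
\end{thm}
\begin{proof}
Suppose inductively that $S$ contains the parents of all its members. Then $\{X_k\}_{k\in S}$ and $\{\varepsilon_k\}_{k\in S}$ have the same span. Let $v_j$ be row $j$ of $V$ with its entries in $S$ set to zero. By Property~\ref{basic}(b),
\[
\gamma(j\mid S)=\nu(v_j),\qquad \gamma(j\mid S\cup\{i\})=\min_t\nu(v_j-tv_i).
\]
The first regression has the unique optimal residual $v_j^T\varepsilon$, because $\theta<1/2$. Call $r\notin S$ a \emph{root} if all its parents lie in $S$. For a root, $v_r=\gamma_r^{1/\alpha}e_r$, so its regression on $S$ returns row $r$ of $W$. It remains to show that a root is chosen.

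Fix a root $r$ and another node $j\notin S$. Write $v_j=ae_r+f$ with $f_r=0$. Here $a=V_{jr}$, and $f\ne0$ because $f_j=V_{jj}$. Property~\ref{basic}(b) gives $\gamma(j\mid S\cup\{r\})=\nu(f)$. The hidden share of $f$ is at most $\theta$, since
\[
\int\Bigl|\sum_kf_ku_k\Bigr|^\alpha d\mu\le\sum_k\theta_k|f_k|^\alpha\le\frac{\theta}{1-\theta}\sum_k(1-\theta_k)|f_k|^\alpha .
\]
Hence, in the basis $e_r$, $f/\nu(f)^{1/\alpha}$, the restriction of $\nu$ to their span is a two-dimensional $\theta$-gauge.

Let $B$ be the $2\times2$ matrix whose rows in this basis are $b_1=v_j$ and $b_2=v_r-tv_j$, with $t$ optimal. Then $|\det B|^\alpha=\nu(v_r)\nu(f)$, so $m_S(r,j)=\Delta_\nu(B)$. Let $\rho\in[0,1]$ be the ratio of the smaller to the larger of $|a|^\alpha$ and $\nu(f)$. Hadamard's inequality gives
\[
\Delta_0(B)\ge\log\frac{\|b_1\|_\alpha^\alpha}{\|b_1\|_2^\alpha}
=\log\frac{1+\rho}{(1+\rho^{2/\alpha})^{\alpha/2}}\ge\frac12\log(1+\rho)\ge\frac\rho3 .
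\]
By Lemmas~\ref{interp} and \ref{two}, $m_S(r,j)\ge(1-2\theta)\rho/3$. So all comparisons of a root are nonnegative.

If $j$ is not a root, some root $r$ is an ancestor of $j$. For this pair, Property~\ref{basic}(a,b) shows that both $|a|^\alpha$ and $\nu(f)$ lie between $\kappa\sum_l|V_{jl}|^\alpha$ and $\sum_l|V_{jl}|^\alpha$. Thus $\rho\ge\kappa$ and $m_S(j,r)\le-(1-2\theta)\kappa/3$. A root is therefore chosen. This remains true if every log-dispersion has error below $(1-2\theta)\kappa/24$, since each comparison involves four of them.

The slabs $\{x:|b^Tx|\le t\}$ have VC dimension $O(d)$. With probability at least $1-\delta$, all their empirical probabilities are within $\xi=C\sqrt{(d+\log(1/\delta))/N}$ of the true ones, for an absolute constant $C$ \citep[Chapters 2--4]{DL}. The law of $|b^TX|/\gamma(b^TX)^{1/\alpha}$ does not depend on $b\neq0$, and it has a positive continuous density at its median. For small $\xi$, every log-dispersion therefore has error at most $\xi$ times a constant depending on $\alpha$. This gives the stated sample size.
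\end{proof}

\section{Limiting Examples}\label{examples}

One family of distributions shows the limits of these results. Let $Y_0,\ldots,Y_d$ be independent symmetric $\alpha$-stable variables, with $d\ge2$, and put
\begin{equation}\label{family}
X_j=Y_j+Y_0,\qquad j=1,\ldots,d.
\end{equation}
This is a model on the empty graph with the hidden variable $Y_0$. We can also exchange a hidden source with a noise variable, as in \citet{Hoyer} and \citet{Saleh}. For any $k\ge1$,
\begin{equation}\label{star}
X_k=Y_0+Y_k,\qquad X_j=X_k+Y_j-Y_k\quad(j\ne k).
\end{equation}
This is a model on the star with center $k$ and unit weights. Now $Y_0$ is the noise of node $k$, and $Y_k$ is hidden. Both representations are sign-consistent.

\subsection{The Threshold One Half}

\begin{thm}\label{lower}
Let $0<\alpha<2$.
\begin{enumerate}
\item[(a)] One distribution on $d\ge2$ variables is a confounded $\alpha$-SG model with $\theta=1/2$ on each of $d+1$ different graphs.
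\item[(b)] Let $0<\theta<1/2$ and $d\ge5$. Suppose that a procedure finds a compatible ordering with probability at least $1/2$ for every model on $d$ nodes with one hidden variable, share $\theta$ and $\kappa=1/2$. Then its sample size satisfies
\[
N\ge\frac{\alpha^2\log(d/4)}{2\log^2\bigl((1-\theta)/\theta\bigr)} .
\]
\end{enumerate}
\end{thm}
\begin{proof}
Let $P$ be the law of $X$ when every $Y_j$ has dispersion $1$. All shares in \eqref{family} and \eqref{star} then equal $1/2$, which proves (a).

For (b), let $P_k$ be the law obtained by lowering $\gamma(Y_k)$ to $\eta=\theta/(1-\theta)$. By \eqref{star}, it is a model on the star with center $k$, with share $\theta$ and $\kappa=1/2$. Every compatible ordering starts with $k$. Put $x=\frac2\alpha\log\frac1\eta$. The Gaussian mixture in Property~\ref{stable} and the data processing inequality give
\[
\mathrm{KL}(P_k\,\|\,P)\le\mathrm{KL}\bigl(\mathcal N(0,e^{-x})\,\|\,\mathcal N(0,1)\bigr)
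=\tfrac12(e^{-x}-1+x)\le\frac{x^2}{4}.
\]
For uniformly random $k$, the mutual information between $k$ and the sample is thus at most $Nx^2/4$. By Fano's inequality, the probability of identifying $k$ is at most $(Nx^2/4+\log2)/\log d$. Requiring this to be at least $1/2$ gives the bound.
\end{proof}

Part (a) shows that the condition $\theta<1/2$ cannot be weakened in Theorems~\ref{ident}, \ref{main} or \ref{root}, by MDC or by any other method. As $\theta\uparrow1/2$, we have $\log((1-\theta)/\theta)\sim2(1-2\theta)$. So part (b) shows that the factor $(1-2\theta)^{-2}$ in Theorem~\ref{root} is also necessary.

\subsection{The Threshold $\alpha=1$}

\begin{thm}\label{above}
Let $1<\alpha\le2$, $0<\theta<1$ and $d\ge2$. There is a confounded $\alpha$-SG model on the empty graph, with one hidden variable and share $\theta$, for which every minimizer of $D$ has all $d(d-1)/2$ possible edges.
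\end{thm}
\begin{proof}
In \eqref{family}, let $\gamma(Y_0)=\eta=\theta/(1-\theta)$ and $\gamma(Y_j)=1$ for $j\ge1$. A minimizer of $D$ must use optimal regressions for any ordering compatible with it. Regressing a node on $k\ge1$ predecessors with weights $t_i$ leaves the dispersion
\[
1+\sum_{i=1}^k|t_i|^\alpha+\eta\Bigl|1-\sum_{i=1}^kt_i\Bigr|^\alpha .
\]
This function is strictly convex and symmetric, so its minimizer has equal entries. Its partial derivatives at zero equal $-\alpha\eta\ne0$. Hence all the optimal weights are nonzero.
\end{proof}

For $1<\alpha<2$ and $\theta<1/2$, this model is identifiable by Theorem~\ref{ident}. The failure therefore belongs to the criterion.

\section{Discussion}

We have shown that, for identifiability, the independence assumption in $\alpha$-SG models can be relaxed up to a hidden share of one half and no further. Whether MDC benefits depends on the tails. For $\alpha\le1$, dispersion is subadditive, and below this threshold a regression that cancels hidden noise brings in more independent noise than it removes. For $\alpha>1$, a small coefficient removes hidden noise at first order and costs only higher-order terms.

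One constant remains undetermined. For $1/3<\alpha\le1$ and hidden variables of mixed signs, we have shown only that the share tolerated by the global MDC optimum lies between $2/5$ and $1/2$. We conjecture that \eqref{DI} holds for every $\frac12$-gauge, which would close this gap. {\tt RootSearch} reaches $1/2$ in this range, at the price of assuming $\kappa>0$.

Finally, our guarantees assume that the hidden variables are stable with the same exponent as the noise. The bound on their share is an assumption about the system under study. When both are plausible and $\alpha\le1$, the causal weights can be estimated consistently without modeling the hidden variables.

\appendix
\section*{Appendix A}

Here we prove the remaining determinant inequality.

\medskip
\noindent{\bf Lemma~\ref{third}.} {\it If $\alpha\le1/3$, inequality \eqref{DI} holds for every $\frac12$-gauge and every $B$.}

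\begin{proof}
For each $j$, move the term $(\frac12-\theta_j)|b_j|^\alpha$ into the integral, as a point mass at which only $u_j$ is nonzero. After doubling $\mu$, we have
\[
2\nu(b)=\sum_j|b_j|^\alpha+\int\Bigl|\sum_jb_ju_j\Bigr|^\alpha d\mu,\qquad\int|u_j|^\alpha d\mu=1 .
\]
Apply the Mazur map $g_j=\mathrm{sign}(u_j)|u_j|^\alpha$, and define a $\frac12$-gauge of exponent $1$ by
\[
2\nu_1(b)=\sum_j|b_j|+\int\Bigl|\sum_jb_jg_j\Bigr|\,d\mu .
\]
Let $\mathcal T$ be the set of vectors with at most two nonzero entries and $\nu_1\le1$. By Lemma~\ref{two} with exponent $1$, a matrix with rows in $\mathcal T$ has $|\det|\le1$. By multilinearity, the same holds for rows in the convex hull of $\mathcal T$. It suffices to show that this hull contains $\{b:\nu(b)\le1\}$.

The set $\mathcal T$ is compact and symmetric. By the separation theorem, it is enough to prove
\begin{equation}\label{goal}
b^Tc\le\nu(b)^{1/\alpha}\qquad\text{whenever }|t^Tc|\le1\text{ for all }t\in\mathcal T .
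\end{equation}
Changing the signs of $b_j$, $c_j$ and $u_j$ together, we may assume that $c\ge0$. Since $e_j\in\mathcal T$, we have $\delta_j:=1-c_j\in[0,1]$. Deleting the negative entries of $b$ does not decrease $b^Tc$ or increase $\nu(b)$. After scaling and relabeling, we may therefore assume that $1=b_1\ge b_k\ge0$.

All sums over $k$ below have $k\ge2$. Put
\[
x_k=b_k^\alpha\in[0,1],\qquad o_k=\int_{\{u_1u_k<0\}}\min\bigl(|g_1|,\,x_k|g_k|\bigr)\,d\mu\in[0,x_k].
\]
The number $o_k$ measures how much of $u_1$ can be cancelled by $b_ku_k$. Let
\[
L=\max\Bigl(\sum_k(x_k-o_k),\ \sum_kx_k-1\Bigr)\ge0 .
\]

\emph{Lower bound on $\nu(b)$.} At a given point, put $s=|u_1|$. Put $s_k=|b_ku_k|$ if $u_1u_k<0$, and $s_k=0$ otherwise. Then
\[
s\le\Bigl(s-\sum_ks_k\Bigr)^++\sum_k\min(s,s_k)\le\Bigl|\sum_jb_ju_j\Bigr|+\sum_k\min(s,s_k).
\]
Taking $\alpha$th powers, using subadditivity and integrating gives $\int|\sum_jb_ju_j|^\alpha d\mu\ge1-\sum_ko_k$. The integral is also nonnegative. Hence
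\begin{equation}\label{nulow}
\nu(b)\ge1+L/2 .
\end{equation}

\emph{Upper bound on $b^Tc$.} We have $\nu_1(e_1+x_ke_k)=1+x_k-o_k$. The hypothesis on $c$ gives $c_1+x_kc_k\le1+x_k-o_k$, that is,
\[
o_k\le\delta_1+x_k\delta_k .
\]
Put $T=\max(1,\sum_kx_k^2)$ and $\lambda_k=x_k^2/T$. Then $\sum_k\lambda_k\le1$, so
\[
\sum_k\lambda_ko_k\le\delta_1+\sum_kx_k^3\delta_k .
\]
Since $\alpha\le1/3$, we have $b_k\le x_k^3$. Therefore
\begin{align*}
b^Tc&\le(1-\delta_1)+\sum_kx_k^3(1-\delta_k)\ \le\ 1+\sum_kx_k^3-\sum_k\lambda_ko_k\\
&=1+\sum_k\lambda_k(x_k-o_k)+\Bigl(1-\frac1T\Bigr)\sum_kx_k^3\ \le\ 1+L+(T-1).
\end{align*}
The $x_k$ lie in $[0,1]$ and sum to at most $1+L$. Hence $T\le1+L$, and by convexity $T\le1+L^2$ when $L\le1$. In either case, $T-1\le(L+L^2)/2$. Together with \eqref{nulow}, this gives
\[
b^Tc\le1+\tfrac32L+\tfrac12L^2\le(1+L/2)^3\le\nu(b)^3\le\nu(b)^{1/\alpha},
\]
where the last step uses $\nu(b)\ge1$. This proves \eqref{goal}.
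\end{proof}

\end{document}
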